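# Exact Inference on Subspaces Through the MAP Needs $p-\Theta(\sqrt p)$ Dimensions for Worst-Case Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace inference restricts the posterior of a model with $p$ parameters to an $s$-dimensional affine subspace through the MAP. Faller and Martin showed that, under the linearized Laplace approximation, a well chosen subspace loses nothing once $s$ reaches the number of predicted outputs. We determine how much of this survives for the exact posterior of the linearized model, which is log-concave. Put $\delta=(p-s)/\sqrt p$. In the worst case over log-concave posteriors, the best subspace misstates the total predictive variance by a factor of order $1+\delta^4$, and it incurs a KL divergence of order $\delta^2$ on one binary prediction. Both orders are sharp for all $1\le s<p$. The lower bounds hold for logistic regression with at most $2p+1$ observations and one known test input, even if the centred Gaussian prior on the subspace is retuned. With two test inputs, tempering cannot bring the required dimension below order $p$.

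## 1 INTRODUCTION

Bayesian neural networks express uncertainty through a posterior over their $p$ parameters. As $p$ is large, a popular simplification lets the parameters vary only in a subspace $\theta=\hat\theta+P\mu$, where $\hat\theta$ is the maximum a posteriori (MAP) estimate and $P\in\mathbb R^{p\times s}$ (Izmailov et al., 2019; Daxberger et al., 2021).

Faller and Martin (2025) gave this practice a theoretical basis. They linearize the network,
$$f_{\mathrm{Lin},\theta}(X)=f_{\hat\theta}(X)+J_X(\theta-\hat\theta),\tag{1}$$
and replace the posterior by its Laplace approximation (LA) $\mathcal N(\hat\theta,\Psi)$. Their Theorem 1 gives a subspace whose predictive covariance is the best rank-$s$ approximation of the full one. For one scalar output, the single direction $\Psi J_X^\top$ is therefore exact, however large $p$ is.

Within the LA this cannot be improved. It is natural to ask whether the LA can be dropped, since one attraction of a small subspace is that accurate sampling becomes affordable in it. The mildest version of this question keeps (1), so that the exact posterior is log-concave. We answer it up to universal constants. With $\delta=(p-s)/\sqrt p$, our contributions are the following.

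1. We construct logistic regression problems with one test input in which every $s$-dimensional subspace through the MAP has at most $288/\delta^4$ times the true predictive variance. In related problems, every such subspace has predictive KL divergence at least $c\delta^2$ (Theorem 1).
2. We prove matching upper bounds for all log-concave posteriors (Theorem 2). For $\sqrt p\ll p-s\ll p$, the two KL bounds, which concern one binary prediction, differ by a factor $2+o(1)$.
3. We show that the worst-case mean squared error of the predictive probabilities has order $\min(1,\delta^2)$. A random subspace chosen without seeing the test inputs attains this order (Theorems 1 and 2).
4. We show that with two test inputs, any approximation whose density decreases along rays from the MAP needs a subspace of dimension proportional to $p$ in the worst case. This covers tempering (Theorem 3).

Thus one dimension suffices under the LA, whereas for exact inference only $\Theta(\sqrt p)$ dimensions can be removed with a bounded worst-case loss.

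Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states and explains the results, and the Appendix contains the proofs.

## 2 RECENT WORK

**Gaussian Posteriors.** Goal-oriented optimal low rank approximations of linear Gaussian posteriors were derived by Spantini et al. (2017). Besides their optimality theorem, Faller and Martin (2025) prove that a subspace LA never exceeds the predictive covariance of the full LA, and they propose to rank subspaces by its trace. Raha et al. (2026) prove monotonicity and selection guarantees for subsets of parameters. All these results compare one Gaussian with another.

**Non-Gaussian Posteriors.** Immer et al. (2021) treat (1) as a generalized linear model with its own posterior. Izmailov et al. (2019) sample in small subspaces, find the result too concentrated, and temper it. Zahm et al. (2022) certify a different reduction, in which the discarded directions follow the prior instead of being frozen. Our lower bounds do not apply to that reduction.

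**Sections of Log-Concave Functions.** Fradelizi et al. (2016), Meyer et al. (2017) and Myroshnychenko et al. (2017) bound how unbalanced a *prescribed* section through the centroid can be. Our problem concerns the *best* section, so a hard instance must defeat all subspaces at once. We know of no published bounds for this problem.

Several ingredients have precedents. An exponential density on a cone is the extremal example of Meyer et al. (2017), and our truncated cone is a log-concave relative of the funnel of Neal (2003). The link between random sections and negative moments of the norm was used by Paouris (2012). Our upper bounds rest on the slicing and thin-shell theorems (Klartag and Lehec, 2024, 2025; Chen and Klartag, 2026) and on a deviation bound of Brazitikos and Milman (2026). Theorem 3 uses the scaling property behind the generalized unimodality of Olshen and Savage (1970).

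## 3 TERMINOLOGY AND BACKGROUND

**Notation.** Throughout, $1\le s<p$, $k=p-s$ and $\delta=k/\sqrt p$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\sigma(z)=1/(1+e^{-z})$ and $z_+=\max(z,0)$.

**Posteriors.** A *log-concave posterior* is a probability density $\pi=e^{-\mathcal L}$ with $\mathcal L:\mathbb R^p\to\mathbb R$ convex, together with a minimizer $\hat\theta$ of $\mathcal L$. Model (1) with a softmax likelihood and a Gaussian prior has such a posterior.

A *logistic model* is the binary case. An input $x$ determines an offset $b_x\in\mathbb R$ and a vector $j_x\in\mathbb R^p$. The label $y=\pm1$ has probability $\sigma(y(b_x+j_x^\top\theta))$, and the prior is $\mathcal N(0,\lambda^{-1}I)$. Any product of $N$ factors $\sigma(\text{affine function of }\theta)$ is the likelihood of $N$ observations in such a model.

**Subspace Posteriors.** For $P$ of rank $s$, let $\pi_P$ be the law of $\hat\theta+P\mu$ when $\mu$ has density proportional to $\pi(\hat\theta+P\mu)$. It depends only on the range $E$ of $P$, so we also write $\pi_E$. Its LA is the Gaussian in Lemma 1 of Faller and Martin (2025).

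In all our lower bounds $\hat\theta=0$. Then $\pi_P$ is exactly the posterior under their prior $\mu\sim\mathcal N(0,(\lambda P^\top P)^{-1})$. By *retuning* we mean replacing this prior by any nondegenerate centred Gaussian.

**Predictive Errors.** Let $\Sigma_X$ and $\Sigma_{P,X}$ be the covariances of $J_X\theta$ under $\pi$ and $\pi_P$. Let $q(y|x)$ and $q_P(y|x)$ be the corresponding predictive class probabilities. We use three errors:
$$\mathrm{VR}(P,X)=\max\left\{\frac{\operatorname{Tr}\Sigma_X}{\operatorname{Tr}\Sigma_{P,X}},\frac{\operatorname{Tr}\Sigma_{P,X}}{\operatorname{Tr}\Sigma_X}\right\},$$
$$\mathrm{KL}(P,x)=\sum_y q(y|x)\ln\frac{q(y|x)}{q_P(y|x)},\qquad \mathrm{SE}(P,x)=\sum_y\big(q(y|x)-q_P(y|x)\big)^2 .$$
The variance ratio is two-sided because a section of a non-Gaussian density can have too much variance as well as too little.

Data processing gives, for probability measures $\nu,\nu'$ and an event $A$,
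$$D_{\mathrm{KL}}(\nu\|\nu')\ge \nu(A)\ln\frac1{\nu'(A)}-\ln2.\tag{2}$$

## 4 EXACT INFERENCE FOR SUBSPACE MODELS

### 4.1 Posteriors That Defeat Every Subspace

**Theorem 1 (Lower bounds).** *Let $1\le s<p$. For each item below there are a logistic model with $p$ parameters, at most $2p+1$ observations and $\hat\theta=0$, and a test input $x$, such that the item holds for every $P$ of rank $s$, with or without retuning.*

*(a) $\Sigma_{P,x}\le 288\,\delta^{-4}\,\Sigma_x$, where $\Sigma_x>0$.*

*(b) $\mathrm{KL}(P,x)\ge c\delta^2$ and $\mathrm{SE}(P,x)\ge c\min(1,\delta^2)$.*

*(c) $\mathrm{KL}(P,x)\ge\frac12\delta^2-\delta^{3/2}$.*

The proof is in Appendix A. For (a), write $\theta=(h,t,w)\in\mathbb R\times\mathbb R\times\mathbb R^{p-2}$. The test logit is $t$, and the posterior is close to
$$\pi_\infty(h,t,w)\ \propto\ e^{-h}\,\mathbf 1\{|t|<h,\ \|w\|_\infty<R+h\}.\tag{3}$$
Each coordinate of $w$ contributes a volume factor $R+h$, and together these factors push $h$ up to about $p-R$. A subspace retains fewer than $s$ of them. For $R=(p+s)/2$ they no longer overcome $e^{-h}$, so $h$ is $O(p/k)$ instead of about $k/2$. The range of $t$ then shrinks by a factor of order $k^2/p=\delta^2$.

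The test output does not depend on $w$, and $t$ is uncorrelated with $w$. Neither the Jacobian nor the posterior covariance of $t$ with $w$ signals that these coordinates matter.

For scale, the smallest network of Faller and Martin has $p=12{,}458$. For a hard instance of that size, (a) gives a factor above $5\cdot10^5$ at $s=100$. It still gives a factor above $50$ when 90% of the dimensions are kept.

### 4.2 Subspaces That Attain the Bounds

**Theorem 2 (Upper bounds).** *Let $\pi$ be a log-concave posterior and $1\le s<p$.*

*(a) For every set of inputs $X$ with $J_X\neq0$, some $P$ of rank $s$ has $\mathrm{VR}(P,X)\le(1+C\delta)^4$.*

*(b) For every input $x$ with a binary label, some $P$ of rank $s$ has $\mathrm{KL}(P,x)\le C\delta^2$. If $\delta\to\infty$ and $k/p\to0$, the bound improves to $(1+o(1))\delta^2$, uniformly in $\pi$ and $x$.*

*(c) There is a random $P$ of rank $s$, whose law depends only on $\pi,\hat\theta,s$, such that $\mathbb E\,\mathrm{SE}(P,x)\le C\min(1,\delta^2)$ for every input $x$ and any number of classes.*

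The proof is in Appendix B. For small $k/p$ we whiten $\pi$ and take a random subspace containing both the MAP and the posterior mean. A suitable mixture of its posteriors equals $\pi$ reweighted by the power $-k$ of a Euclidean norm. That norm has relative fluctuations $O(p^{-1/2})$, so the reweighting costs $O(k^2/p)$ in divergence. Log-concavity converts this cost into a polynomial loss of variance.

Taking the best subspace for the worst posterior and test input gives the following orders.

| Error | Gaussian posterior, one scalar output | Log-concave posterior |
|---|---|---|
| VR | $1$ | $\Theta(1+\delta^4)$ |
| KL, binary label | $0$ | $\Theta(\delta^2)$ |
| SE | $0$ | $\Theta(\min(1,\delta^2))$ |

In particular, the worst-case variance ratio stays bounded exactly when $p-s=O(\sqrt p)$. It has order $p^2$ throughout the range $1\le s\le p/2$.

### 4.3 Tempering

Call a density on a subspace through $\hat\theta$ *ray-decreasing* if it is nonincreasing along every ray from $\hat\theta$. In our models this class contains every subspace LA. It also contains every positive power of the likelihood multiplied by any centred Gaussian prior.

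**Theorem 3.** *Let $1\le s<p$ and $\eta>0$. There is a logistic model with $p$ parameters, $2p+2$ observations, $\hat\theta=0$ and two test inputs with the following property. Every ray-decreasing density on an $s$-dimensional subspace through $\hat\theta$ misstates the predictive probability at one of the two inputs by at least*
$$\frac12\Big(1-\frac sp\Big)\Big(\frac sp\Big)^{s/(p-s)}-\eta .$$

The first term is at least $(p-s)/(2ep)$, and it tends to $1/2$ as $s/p\to0$. The proof is in Appendix C.

**Limitations.** The lower bounds are worst-case statements. The hard models depend on $(p,s)$ and have steep logits, a weak prior and one badly fitted observation. They do not contradict the experiments of Faller and Martin, whose reference is the full LA. The subspaces in Theorem 2 are not claimed to be cheap to find. We do not settle whether tempering moves the threshold $p-\Theta(\sqrt p)$, and we do not treat subspaces that miss the MAP.

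## 5 CONCLUSION

The lossless reduction found by Faller and Martin does not extend from the LA to the exact posterior of the same linearized model. For log-concave posteriors, the worst-case price of freezing $p-s$ directions at the MAP is governed by the single quantity $(p-s)/\sqrt p$, and logistic regression already attains it. A guarantee for exact inference in a small subspace must therefore assume more than log-concavity, or account for the volume of the discarded directions.

# Supplementary Materials

## A PROOF OF THEOREM 1

We define the models, prove an inequality valid in every subspace, and then derive the three items.

### A.1 The Models

Write $\theta=(u,w)$ with $w\in\mathbb R^d$. There are two versions:

- Version I has $u=(h,t)$ and $d=p-2$.
- Version II has $u=h$ and $d=p-1$, and we set $t=0$ in all formulas.

Fix $R>0$ and let $\beta$ be large. Take $\lambda=1/\beta$ and a likelihood proportional to $a(u)B_{R+h}(w)$, where
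$$a(u)=e^{\beta}\sigma(-\beta-h)\,\sigma(\omega+\beta(h+t))\,\sigma(\omega+\beta(h-t)),$$
$$B_\rho(w)=\prod_{i=1}^d\sigma(\beta(\rho+w_i))\,\sigma(\beta(\rho-w_i)).$$
This uses $2d+3\le2p+1$ observations. Define $\omega$ by
$$2\beta\sigma(-\omega)=\sigma(\beta)-2d\beta\sigma(-\beta R).\tag{4}$$
The right side tends to $1$, so $\omega=\ln(2\beta)+o(1)$.

Since $(\ln\sigma)'(z)=\sigma(-z)$, equation (4) says that the $h$-derivative of the log-likelihood vanishes at $0$. The other derivatives vanish by symmetry. Hence $0$ maximizes the likelihood and is the unique MAP.

As $\beta\to\infty$, the unnormalized posterior tends almost everywhere to the right side of (3). For $\beta\ge\max(2,\omega)$ it is bounded by
$$\exp\Big(-h-2(|t|-h-1)_+-\sum_i(|w_i|-R-h)_+\Big).$$
This bound decays exponentially, because the homogeneous function $h+2(|t|-h)_++\sum_i(|w_i|-h)_+$ is positive away from $0$. So the posterior converges to $\pi_\infty$ in total variation and in all moments.

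### A.2 An Inequality for All Subspaces

Fix an $s$-dimensional subspace $E$ and a prior density proportional to $g=e^{-Q}$, where $Q$ is a positive definite quadratic form on $E$. Let $G$ be the image of $E$ under $\theta\mapsto u$.

If $G=\{0\}$, then $u=0$ under the subspace posterior. Otherwise $u$ has a density on $G$ proportional to $a(u)F(u)$. Here $F(u)$ is the integral of $B_{R+h}\,g$ over the fibre of $E$ above $u$. Put
$$\ell'=s-1+2de^{-\sqrt\beta},\qquad R'=R-\beta^{-1/2},$$
and take $\beta$ large enough that $R'>0$.

**Lemma 1.** *Let $v\in G\setminus\{0\}$ have $h$-coordinate $v_1$. For all $r>0$,*
$$\frac{d}{dr}\ln F(rv)\le\frac{\ell'\,(v_1)_+}{R'+r(v_1)_+}.$$

*Proof.* Let $L=E\cap\{u=0\}$ and $\ell=\dim L\le s-1$. Choose $\bar v\in E$ above $v$ and set
$$\Phi(r,\rho)=\int_L(B_\rho\,g)(r\bar v+z)\,dz ,$$
so that $F(rv)=\Phi(r,R+rv_1)$. The Gaussian factor justifies differentiation under the integral.

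Clearly $\Phi_\rho\ge0$. The function $B_\rho g$ is even and log-concave on $E$. By Prékopa's theorem $\Phi(\cdot,\rho)$ is even and log-concave, so $r\Phi_r\le0$.

Let $\xi_1,\dots,\xi_{2d}$ be the logits $\beta(\rho\pm w_i)$ at the point $r\bar v+z$. Rescaling $z$ gives
$$\Phi(\alpha r,\alpha\rho)=\alpha^\ell\int_L\prod_j\sigma(\alpha\xi_j)\,e^{-\alpha^2Q(r\bar v+z)}\,dz .$$
Differentiating at $\alpha=1$ and using $Q\ge0$ gives the first relation below. The second is direct:
$$r\Phi_r+\rho\Phi_\rho\le\ell\Phi+\int_LB_\rho g\sum_j\xi_j\sigma(-\xi_j),\qquad \Phi_\rho=\beta\int_LB_\rho g\sum_j\sigma(-\xi_j).$$
For every real $\xi$ we have $(\xi-\sqrt\beta)\sigma(-\xi)\le(\xi-\sqrt\beta)_+e^{-\xi}\le e^{-\sqrt\beta}$. Therefore
$$r\Phi_r+(\rho-\beta^{-1/2})\Phi_\rho\le\ell'\Phi .$$

Now put $h=rv_1$ and $\rho=R+h$, so that $r\frac d{dr}F(rv)=r\Phi_r+h\Phi_\rho$. If $h\le0$, this is nonpositive. If $h>0$, then $r\Phi_r\le0$ gives
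$$r\Phi_r+h\Phi_\rho\le\frac h{R'+h}\big(r\Phi_r+(R'+h)\Phi_\rho\big)\le\frac{\ell'h}{R'+h}\,\Phi.\qquad\square$$

Below we use that a nonincreasing likelihood ratio implies stochastic domination. All thresholds on $\beta$ are independent of $E$ and $Q$.

### A.3 Item (a)

Use version I with test logit $t$. Set $R=(p+s)/2$ and $\kappa=1-s/R=k/(p+s)$.

**The full posterior.** Under $\pi_\infty$, the density of $h$ is proportional to $h(R+h)^de^{-h}$ on $(0,\infty)$. Integrating the derivative of $h(R+h)^{d+1}e^{-h}$ gives
$$\mathbb E(R+h)=d+1+\mathbb E\frac{R+h}h\ge p .$$
Thus $\mathbb Eh\ge k/2$. Given $h$, the variable $t$ is uniform on $(-h,h)$. Hence
$$\lim_{\beta\to\infty}\Sigma_x=\tfrac13\mathbb Eh^2\ge k^2/12.\tag{5}$$

**The subspace posterior.** Fix $\varepsilon\in(0,1)$ and take $\beta$ so large that
$$\sigma(\beta)-\ell'/R'\ge\kappa,\qquad 2e^{-\omega}\le\varepsilon,\qquad\beta\varepsilon^2\ge\omega,\qquad(\beta/2-1)\varepsilon\ge1 .$$
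We may assume $G\ne\{0\}$. Condition on the ray of $G$ that contains $u$. Rays on which $t=0$ contribute nothing to $\mathbb Et^2$. Any other ray can be written as $u=rv$ with $v=(v_1,\pm1)$. Then $r=|t|$ has conditional density
$$f(r)\propto r^{\dim G-1}a(rv)F(rv).$$
We bound the contributions to $(\ln f)'$.

- The power of $r$ contributes at most $1/r$.
- Each factor $\sigma(\omega+z)$, with $z=\beta r(v_1\pm1)$, contributes $z\sigma(-\omega-z)/r\le e^{-\omega}/r$.
- By Lemma 1, the factors $\sigma(-\beta-rv_1)$ and $F(rv)$ together contribute at most $-\kappa v_1$ if $v_1\ge0$, and at most $|v_1|$ if $v_1<0$.

We claim that
$$(\ln f)'(r)\le\frac{1+\varepsilon}r-(1-\varepsilon)\kappa\qquad\text{for }r\ge\varepsilon.\tag{6}$$
For $v_1\ge1-\varepsilon$ this is immediate. Suppose $v_1<1-\varepsilon$. The factor $\sigma(\omega-\beta r(1-v_1))$ then has a nonpositive argument, so it contributes at most $-\beta(1-v_1)/2$. The third contribution above is at most $1-v_1$. These two sum to at most $-(\beta/2-1)\varepsilon\le-1$, which proves (6).

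By (6), the law of $r-\varepsilon$ given $r>\varepsilon$ is dominated by the Gamma law with shape $2+\varepsilon$ and rate $(1-\varepsilon)\kappa$. This holds on every ray, so
$$\sqrt{\Sigma_{P,x}}\le\sqrt{\mathbb Et^2}\le\varepsilon+\frac{\sqrt{(2+\varepsilon)(3+\varepsilon)}}{(1-\varepsilon)\kappa}.$$
Combining this with (5) and letting $\varepsilon\to0$ gives
$$\limsup_{\beta\to\infty}\ \sup_{E,Q}\frac{\Sigma_{P,x}}{\Sigma_x}\le\frac{72}{\kappa^2k^2}=\frac{72(p+s)^2}{k^4}<\frac{288}{\delta^4}.$$
The last inequality is strict, so a finite $\beta$ satisfies (a).

### A.4 Items (b) and (c)

Use version II with test logit $\beta(h-h_0)$, where $h_0>0$. Under the full posterior, the law of $h$ tends to the density proportional to $(R+h)^{p-1}e^{-h}$ on $(0,\infty)$.

By Lemma 1, $F(h)/(R'+h)^{\ell'}$ is nonincreasing for $h>0$. Under every subspace posterior, $h$ is therefore dominated by the density proportional to $a(h)(R'+h)^{\ell'}$ on $(0,\infty)$. This also holds when $G=\{0\}$. The dominating law tends in total variation to the density proportional to $(R+h)^{s-1}e^{-h}$.

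Let $\Gamma_m$ have the Gamma law with shape $m$ and rate $1$. For any $\eta>0$, choosing first $R$ small and then $\beta$ large gives
$$q(1|x)\ge\mathbb P(\Gamma_p>h_0)-\eta,\qquad \sup_{E,Q}q_P(1|x)\le\mathbb P(\Gamma_s>h_0)+\eta.\tag{7}$$
For $h_0>s$, the Chernoff bound gives
$$\mathbb P(\Gamma_s>h_0)\le(h_0/s)^se^{s-h_0}\le e^{-(h_0-s)^2/(2h_0)}.\tag{8}$$

For (b) take $h_0=p$, and let $N$ be Poisson with mean $p$. Stirling's formula gives $\mathbb P(N=i)\ge c/\sqrt p$ for $p-\sqrt p\le i\le p$. Hence
$$\mathbb P(\Gamma_p>p)-\mathbb P(\Gamma_s>p)=\mathbb P(s\le N\le p-1)\ge c\min(1,\delta).$$
With $\eta$ small, this proves the bound on SE. By Pinsker's inequality it also proves the bound on KL when $\delta$ is below any fixed constant. For larger $\delta$, (7) and (8) give $q(1|x)\ge c$ and $q_P(1|x)\le2e^{-\delta^2/2}$, and (2) applies.

Item (c) is trivial for $\delta\le4$. Otherwise take $h_0=p-\sqrt{\delta p}$. Chebyshev's inequality gives $\mathbb P(\Gamma_p>h_0)\ge1-1/\delta$, and (8) gives $\mathbb P(\Gamma_s>h_0)\le e^{-(\delta-\sqrt\delta)^2/2}$. As $\eta\to0$, the lower bound from (2) and (7) tends to at least
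$$\tfrac12(1-1/\delta)(\delta-\sqrt\delta)^2-\ln2=\tfrac12\delta^2-\delta^{3/2}+\sqrt\delta-\tfrac12-\ln2 .$$
This strictly exceeds $\frac12\delta^2-\delta^{3/2}$. $\square$

## B PROOF OF THEOREM 2

### B.1 Tools

We use three known results. A random vector is *isotropic* if it has mean zero and identity covariance.

**(F1) Borell's lemma** (see Brazitikos et al., 2014, Section 2.4). If $D$ is a seminorm of a log-concave random vector and $\mathbb ED^2=\tau^2>0$, then $\mathbb P(D\ge t\tau)\le2e^{-ct}$ for all $t\ge0$. In particular $\mathbb ED^8\le C\tau^8$, and the Paley–Zygmund inequality gives $\mathbb P(D\ge\tau/2)\ge c$.

**(F2) Slicing and thin shell.** Let $Z$ be isotropic and log-concave in $\mathbb R^n$. Its density is at most $C^n$ (Klartag and Lehec, 2024), and $\operatorname{Var}|Z|^2\le8n$ (Chen and Klartag, 2026). By Theorem 1.1 of Brazitikos and Milman (2026), for $0<\varepsilon<1$,
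$$\mathbb P(|Z|\le\varepsilon\sqrt n)\le e^{-\frac n8(1-\varepsilon^2+\varepsilon^2\ln\varepsilon^2)}\le e^{-n(1-\varepsilon^2)^2/16}.$$

**(F3) Blaschke–Petkantschin formula** (Schneider and Weil, 2008, Section 7.2). Let $E_0$ be a uniformly random subspace of codimension $k$ in $\mathbb R^n$, and let $1\le j\le n-k$. For measurable $\varphi\ge0$,
$$\mathbb E\int_{E_0^j}\varphi=c_{n,k,j}\int_{(\mathbb R^n)^j}\varphi(z_1,\dots,z_j)\,|z_1\wedge\dots\wedge z_j|^{-k}\,dz ,$$
where $|z_1\wedge\dots\wedge z_j|$ is the volume of the spanned parallelepiped.

**Lemma 2.** *There is a universal $c_0>0$ such that, for $Z$ as in (F2) and $1\le m\le c_0n$,*
$$\ln\mathbb E\,(|Z|/\sqrt n)^{-m}\le Cm^2/n .$$
*If $m^2/n\to\infty$ and $m/n\to0$, then $C$ can be replaced by $1+o(1)$.*

*Proof.* Let $T=|Z|^2/n$ and $S=-\frac12\ln T$. By (F2), $\mathbb P(S\ge x)\le e^{-n\psi(x)}$ for $x\ge0$, where
$$\psi(x)=\max\{(1-e^{-2x})^2/16,\ x-C\}\ge c\min(x,x^2).$$
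Put $\chi(x)=e^{mx}-1+\frac m2(e^{-2x}-1)$. Since $\mathbb ET=1$, we have $\mathbb Ee^{mS}=1+\mathbb E\chi(S)$.

When $S\le0$, Taylor's formula in $T$ gives $\chi(S)\le m^2(T-1)^2$. For $x\ge0$ we have $0\le\chi'(x)\le3m^2xe^{mx}$. So, for $c_0$ small,
$$\mathbb E\chi(S)\le\frac{8m^2}n+3m^2\int_0^\infty xe^{mx-cn\min(x,x^2)}\,dx\le\frac{Cm^2}n\,e^{Cm^2/n}.$$
The first claim follows from $1+ye^y\le e^{2y}$ for $y\ge0$.

For the second, fix $\eta\in(0,1/2)$. There are $x_0,c_\eta>0$ with $\psi(x)\ge(1-\eta)x^2/4$ on $[0,x_0]$ and $\psi(x)\ge c_\eta x$ beyond $x_0$. Hence
$$\mathbb Ee^{mS}\le1+m\int_0^\infty e^{mx-n\psi(x)}dx\le1+\frac{Cm}{\sqrt n}\,e^{m^2/((1-\eta)n)}+o(1).$$
Take logarithms and let $\eta\to0$. $\square$

The next lemma is a variant of standard level-set estimates.

**Lemma 3.** *Let $\nu\propto e^{-V}$ be a probability density on an $m$-dimensional space, with $V$ finite and convex and $\min V=V(0)=0$. Let $b$ be its mean, $J$ a linear map, and $\tau^2=\mathbb E_\nu|J(\theta-b)|^2$. Then $\mathbb E_\nu e^{V/2}\le2^m$, and for all $z$,*
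$$|J(z-b)|\le2(m+1+V(z))\,\tau,\qquad|Jz|\le4(m+1+V(z))\,\tau .$$

*Proof.* The first claim follows from $V(\theta/2)\le V(\theta)/2$.

Let $\varepsilon=1/(m+1+V(z))$. Convexity and $V\ge0$ give $\nu((1-\varepsilon)\theta+\varepsilon z)\ge e^{-\varepsilon V(z)}\nu(\theta)$. Changing variables in the integral that defines $\tau^2$,
$$\tau^2\ge(1-\varepsilon)^me^{-\varepsilon V(z)}\,\mathbb E_\nu\big|(1-\varepsilon)J(\theta-b)+\varepsilon J(z-b)\big|^2\ge e^{-1}\varepsilon^2|J(z-b)|^2 .$$
This is the second claim. Applying it at $z$ and at $0$ gives the third. $\square$

### B.2 Reductions

Translate so that $\hat\theta=0$. We may also change coordinates linearly, transforming $J=J_X$ accordingly. Write $\tau^2=\operatorname{Tr}\Sigma_X$ and $\tau_E^2=\operatorname{Tr}\Sigma_{P,X}$.

The density $\pi$ is positive and continuous and decays exponentially. By dominated convergence, $\tau_E$ and $q_E(y|x)$ are continuous in $E$. Each family of subspaces used below is a Grassmannian, hence compact and connected. The range of each of these functions over the family is therefore a closed interval.

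Fix a small universal $c_1>0$ such that $1\le k\le c_1p$ implies $4k\le c_0(p-2)$ and $s\ge3$. We treat $k\le c_1p$ and $k>c_1p$ separately.

### B.3 Small Codimension: $k\le c_1p$

Choose coordinates in which $\pi$ has identity covariance, and a unit vector $e$ whose span contains the mean. Let $\theta,\theta'$ be independent with law $\pi$, and let $Z,Z'$ be their projections onto $e^\perp$. These are isotropic and log-concave in dimension $n=p-1$.

Let $Z''$ be the component of $Z'$ orthogonal to $Z$. Given $Z$, it is isotropic and log-concave in dimension $n-1$. Define
$$W_1=(|Z|/\sqrt n)^{-k},\qquad W_2=W_1\cdot(|Z''|/\sqrt{n-1})^{-k}.$$
Jensen's inequality and Lemma 2, applied conditionally on $Z$ for the second factor, give for $j=1,2$
$$\mathbb E\ln W_j\ge0,\qquad\mathbb EW_j\ge1,\qquad\mathbb EW_j^4\le e^{C\delta^2}.\tag{9}$$
Let $\nu_j$ have density $W_j/\mathbb EW_j$ with respect to $\pi^{\otimes j}$. Then
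$$D_{\mathrm{KL}}(\pi^{\otimes j}\|\nu_j)\le\ln\mathbb EW_j\le C\delta^2,\qquad\operatorname{Var}W_j\le e^{C\delta^2}-1.\tag{10}$$

Consider the subspaces $E=\mathbb Re\oplus E_0$, where $E_0$ has codimension $k$ in $e^\perp$. Let $\mathbb E_j$ denote the average over $E_0$ with density proportional to $(\int_E\pi)^j$ relative to the uniform law. Since $|Z\wedge Z'|=|Z||Z''|$, (F3) gives
$$\mathbb E_j\,\pi_E^{\otimes j}=\nu_j\qquad(j=1,2).\tag{11}$$

**Item (a).** Let $D=|J(\theta-\theta')|/\sqrt2$. Its second moment is $\tau^2$ under $\pi^{\otimes2}$ and $\tau_E^2$ under $\pi_E^{\otimes2}$. By (11) and connectedness, some $E_1$ has $\tau_{E_1}^2=\mathbb E_{\nu_2}D^2$.

If $\delta\le1$, then (9), (10) and (F1) give
$$|\tau_{E_1}^2-\tau^2|=\frac{|\operatorname{Cov}(W_2,D^2)|}{\mathbb EW_2}\le C\delta\tau^2 .$$
This proves (a) for $\delta$ below a small universal $\delta_0$.

Now let $\delta\ge\delta_0$. By Cauchy–Schwarz, (9) and (F1),
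$$\nu_2(D\ge t\tau)\le\min\{1,\,2e^{C\delta^2-ct}\}.$$
Integrating gives $\tau_{E_1}\le C\delta^2\tau$.

For the other direction, the event $A=\{D\ge\tau/2\}$ has $\pi^{\otimes2}(A)\ge c$. By (2) and (10), $\nu_2(A)\ge e^{-C\delta^2}$. By (11), some $E_2$ has $\pi_{E_2}^{\otimes2}(A)\ge e^{-C\delta^2}$. In particular $\tau_{E_2}>0$. The measure $\pi_{E_2}^{\otimes2}$ is log-concave, so (F1) gives
$$2e^{-c\tau/\tau_{E_2}}\ge e^{-C\delta^2}.$$
Thus $\tau_{E_2}\ge\tau/(C\delta^2)$.

Enlarge $C$ so that $C\delta_0^2\ge1$. The range of $\tau_E/\tau$ is an interval, so it meets $[1/(C\delta^2),C\delta^2]$. This proves (a).

**Item (b).** By (11) and connectedness, some $E$ has the same probability of the label $1$ as $\nu_1$. Data processing and (10) give $\mathrm{KL}(P,x)\le\ln\mathbb EW_1$. Both claims follow from Lemma 2.

**Item (c).** Since $\mathrm{SE}\le2$, we may assume $\delta\le1$. Draw $E$ from the law underlying $\mathbb E_2$. For a class $y$, let $\varphi_y(\theta)$ be its probability at $x$ under $\theta$, minus $q(y|x)$. Then $\mathbb E\varphi_y=0$ and $\sum_y\mathbb E\varphi_y^2\le1$. By (9) and (11),
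$$\mathbb E_2\big(q_E(y|x)-q(y|x)\big)^2\le\big|\mathbb E[W_2\,\varphi_y(\theta)\varphi_y(\theta')]\big|.\tag{12}$$
Let $\gamma$ be the angle between $Z$ and $Z'$, and let $W_1'=(|Z'|/\sqrt n)^{-k}$. Then
$$W_2=(1-1/n)^{k/2}\,W_1W_1'+W_2(1-\sin^k\gamma).$$

The first term contributes to (12) at most
$$(\mathbb E[W_1\varphi_y])^2\le\operatorname{Var}(W_1)\,\mathbb E\varphi_y^2\le C\delta^2\,\mathbb E\varphi_y^2 .$$
For the second term, $0\le1-\sin^k\gamma\le k\cos^2\gamma$. By (F1) and (F2),
$$\mathbb E\cos^8\gamma\le\mathbb P(|Z'|^2\le n/2)+(2/n)^4\,\mathbb E\langle Z/|Z|,Z'\rangle^8\le C/n^4 .$$
By Hölder's inequality the second term contributes at most
$$k\,\|W_2\|_4\,\|\cos^2\gamma\|_4\,\mathbb E\varphi_y^2\le C(k/n)\,\mathbb E\varphi_y^2\le C\delta^2\,\mathbb E\varphi_y^2 .$$
Summing over $y$ proves (c).

### B.4 Large Codimension: $k>c_1p$

Here $\delta^2\ge c_1^2p$, so (c) is trivial. It suffices to find subspaces with $\mathrm{VR}\le Cp^2$ and with $\mathrm{KL}\le Cp$.

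**Item (a).** Let $V=\mathcal L-\mathcal L(0)$ and
$$\Lambda=\sup_z\frac{|Jz|}{p+1+V(z)}.$$
Lemma 3 gives $0<\Lambda\le4\tau$. Choose $z$ at which the ratio is at least $\Lambda/2$, and any $s$-dimensional $E$ containing $z$. Lemma 3 on $E$ gives $\tau_E\ge\Lambda/8$.

The same lemma gives $\pi_E(V>t)\le2^pe^{-t/2}$. Therefore
$$\tau_E^2\le\mathbb E_{\pi_E}|J\theta|^2\le\Lambda^2\,\mathbb E_{\pi_E}(p+1+V)^2\le Cp^2\Lambda^2 .$$
This upper bound also holds for $\tau^2$, by the same argument on $\mathbb R^p$. Both $\tau$ and $\tau_E$ thus lie in $[\Lambda/8,Cp\Lambda]$, and $\mathrm{VR}\le Cp^2$.

**Item (b).** Choose coordinates with $\mathbb E_\pi\theta\theta^\top=I$, and let $b$ be the mean. Lemma 3 with $z=0$, applied to the coordinate along $b$, gives $|b|^2\le4(p+1)^2(1-|b|^2)$. The covariance therefore has determinant $1-|b|^2\ge c/p^2$. By (F2), $\pi\le C^p$.

Let $W=(|\theta|/\sqrt p)^{-k}$. Then $\mathbb E\ln W\ge0$, and polar integration gives
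$$\mathbb EW\le1+C^p\,\frac ps\,\operatorname{vol}\{|\theta|\le\sqrt p\}\le e^{Cp}.$$
By (F3) in $\mathbb R^p$, the measure $\nu\propto W\pi$ is a mixture of the $\pi_E$ over all $s$-dimensional $E$. As before, some $E$ has the same binary prediction as $\nu$. For that subspace,
$$\mathrm{KL}(P,x)\le D_{\mathrm{KL}}(\pi\|\nu)\le\ln\mathbb EW\le Cp.\qquad\square$$

## C PROOF OF THEOREM 3

Take version II of Appendix A with one more factor $\sigma(\beta(H-h))$, where $H>0$. Add $\beta\sigma(-\beta H)$ to the right side of (4), so that the likelihood is still maximal at $0$.

Put $\zeta=h/H$. Let $\beta\to\infty$, then $R\to0$, then $H\to0$. By the dominated convergence in A.1, the posterior law of $\zeta$ tends in total variation to the density $p\zeta^{p-1}$ on $[0,1]$.

Let $\alpha=(s/p)^{1/k}$ and $0<\varepsilon<\alpha$. Use the test logits $M(\zeta-\alpha)$ and $M(\zeta-1)$. Under any law of $\theta$, the difference of the two predictive probabilities is the expectation of
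$$\varphi(\zeta)=\sigma(M(\zeta-\alpha))-\sigma(M(\zeta-1))\in[0,1].$$
Choose $M$ so large that
$$\varphi\le\mathbf 1_{(\alpha-\varepsilon,\,1+\varepsilon]}+\varepsilon\qquad\text{and}\qquad\int_0^1\varphi(\zeta)\,p\zeta^{p-1}d\zeta\ge1-\alpha^p-\varepsilon .$$
Then choose the model so that $\mathbb E_\pi\varphi\ge1-\alpha^p-2\varepsilon$.

Let $\nu$ be ray-decreasing on an $s$-dimensional subspace. A change of variables gives $\nu(rA)\ge r^s\nu(A)$ for $0<r\le1$. Take $A=\{0<\zeta\le1+\varepsilon\}$ and $r=(\alpha-\varepsilon)/(1+\varepsilon)$. Then
$$\mathbb E_\nu\varphi\le\nu(A\setminus rA)+\varepsilon\le1-r^s+\varepsilon .$$
Hence one of the two predictive probabilities is wrong by at least $\frac12(r^s-\alpha^p-3\varepsilon)$. As $\varepsilon\to0$, this tends to
$$\tfrac12(\alpha^s-\alpha^p)=\tfrac12(1-s/p)(s/p)^{s/(p-s)}.\qquad\square$$
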